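\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of Complexity Separation for Strongly Convex-Strongly Concave Composite Saddle Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem $\min_x\max_y p(x)+R(x,y)-q(y)$ with smooth convex composites $p,q$ and an $L_R$-smooth coupling $R$ whose strong convexity and concavity constants $\mu_x,\mu_y$ may differ. Let $\kappa=\max\{1,L_p/\mu_x,L_q/\mu_y\}$. Borodich, Kormakov, Kovalev, Beznosikov and Gasnikov gave a method that converges in $\mathcal O(\sqrt\kappa\log\frac1\varepsilon)$ outer iterations, and derived from it separate oracle bounds for the composites and the coupling. We prove their convergence theorem, with the same constants, from two elementary inequalities. A third inequality, about an operator with one point of memory, then gives their oracle bounds with one logarithm fewer: $\mathcal O(\sqrt\kappa\log\frac1\varepsilon)$ calls of $\nabla p,\nabla q$ and $\mathcal O((\sqrt\kappa+L_R/\sqrt{\mu_x\mu_y})\log\frac1\varepsilon)$ calls of $\nabla R$. For this we replace their inner solver by a fixed number of extragradient steps. No subproblem is solved to a prescribed accuracy and no external convergence theorem is used. An example shows that the original inner step has to be changed.
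\end{abstract}

\section{Introduction}

This paper is about the composite saddle point problem
\begin{equation}\label{problem}
 \min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\ p(x)+R(x,y)-q(y).
\end{equation}
The composites $p$ and $q$ are convex, with smoothness constants $L_p$ and $L_q$. The coupling $R$ is $L_R$-smooth, $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$. Two numbers govern the cost of solving it:
\[
 \kappa=\max\Big\{1,\frac{L_p}{\mu_x},\frac{L_q}{\mu_y}\Big\},\qquad M=\frac{L_R}{\sqrt{\mu_x\mu_y}}.
\]

\textbf{Complexity separation.} The gradients in \eqref{problem} can have very different prices. In personalized federated learning, for instance, $\nabla p$ and $\nabla q$ need communication while $\nabla R$ is local. It is therefore useful to count them separately. The main result of Borodich et al.\ \cite{source} has two parts. Their Theorem 1 says that an accelerated method with inexact proximal steps converges in $\mathcal O(\sqrt\kappa\log\frac1\varepsilon)$ iterations. Their Theorem 3 turns this into the counts in the first row of Table~\ref{tab}.

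\textbf{The difficulty.} When $\mu_x\ne\mu_y$, treating the coupling as a general monotone operator gives $L_R/\min\{\mu_x,\mu_y\}$ in place of $M$. To reach $M$, the argument in \cite{source} calls FOAM \cite{foam} at each iteration. FOAM is itself an accelerated proximal method for a conjugate problem, with an anchored gradient method inside. The recent and sharper theorem of Podlipnova et al.\ \cite{pod} uses a recursion of inexact accelerated proximal steps. This raises the question
\begin{center}
\emph{Can the separation be proved directly, with explicit steps and one Lyapunov function?}
\end{center}

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|p{2.9cm}|c|c|p{4.2cm}|}
\hline
\textbf{Reference}&$\nabla p,\ \nabla q$&$\nabla R$&\textbf{The proof uses}\\\hline
Borodich et al.\ \cite{source}&$\sqrt\kappa$&$(\sqrt\kappa+M)\log\frac{L_R}{\mu}$&inexact proximal steps, a change of variables, FOAM (see Section~\ref{sec:lower})\\\hline
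Kovalev and Borodich \cite{kb}, via \cite[\S1.2]{pod}&$\sqrt{\kappa_p},\ \sqrt{\kappa_q}$&$L_R/\mu$&recursive sliding, restarts\\\hline
Podlipnova et al.\ \cite{pod}&$\sqrt{\kappa_p},\ \sqrt{\kappa_q}$&$M$&accelerated proximal steps, inner solves to relative accuracy, a balanced recursion\\\hline
\textbf{This paper}&$\sqrt\kappa$&$\sqrt\kappa+M$&Lemmas~\ref{lem:acc}--\ref{lem:mem}\\\hline
\end{tabular}
\caption{Oracle calls for \eqref{problem}, without absolute constants and the factor $\log\frac1\varepsilon$. \emph{Notation:} $\mu=\min\{\mu_x,\mu_y\}$, $\kappa_p=1+L_p/\mu_x$, $\kappa_q=1+L_q/\mu_y$.}
\label{tab}
\end{table}

\subsection{Contributions and related works}

The answer is yes. What we contribute is the proof, since the rates themselves also follow from \cite{pod}.

$\bullet$ \textbf{Convergence theorem.} We prove Theorem 1 of \cite{source} with its algorithm, tuning, stopping rule and constants unchanged. It is the sum of two standard inequalities, which we also prove.

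$\bullet$ \textbf{An operator with memory.} We replace the saddle operator of the coupling by one that is $2M$-Lipschitz and is monotone relative to the solution up to a telescoping term (Lemma~\ref{lem:mem}). This takes three applications of convexity or concavity, and it does the work for which \cite{source} invokes FOAM.

$\bullet$ \textbf{Oracle bounds.} Extragradient steps on this operator give the counts of \cite[Theorem 3]{source}, for all values of the constants and without the factor $\log\frac{L_R}{\min\{\mu_x,\mu_y\}}$.

$\bullet$ \textbf{The original inner step.} With the inner solver prescribed in \cite{source}, the stated count for $\nabla R$ can fail by a polynomial factor (Proposition~\ref{prop}). This is why we prove the counts for a modified step. The example plays no part in the proofs of the theorems.

Section~\ref{sec:related} says which ingredients come from earlier work.

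\subsection{Preliminaries}

\textbf{Notation.} Norms are Euclidean, and $L$-smooth means that the gradient is $L$-Lipschitz. We write $\mathrm D_p(x,x')=p(x)-p(x')-\langle\nabla p(x'),x-x'\rangle$. The unique saddle point of \eqref{problem} is $(x^*,y^*)$, and $(x,y)$ is an $\varepsilon$-solution if $\|x-x^*\|^2+\|y-y^*\|^2\le\varepsilon$. As in \cite{source}, $\log\frac1\varepsilon$ inside $\mathcal O(\cdot)$ suppresses the initial value of the Lyapunov function. The theorems display the full logarithm.

\begin{assumption}\label{as:pq}
The functions $p$ and $q$ are convex; $p$ is $L_p$-smooth and $q$ is $L_q$-smooth.
\end{assumption}
\begin{assumption}\label{as:R}
The function $R$ is $L_R$-smooth. Each $R(\cdot,y)$ is $\mu_x$-strongly convex and each $R(x,\cdot)$ is $\mu_y$-strongly concave, with $\mu_x,\mu_y>0$.
\end{assumption}

Exchanging the players if necessary, we take $\mu_x\le\mu_y$ and put $\theta=\sqrt{\mu_x/\mu_y}$. Since $\mu_y\le L_R$,
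\begin{equation}\label{theta}
 1\le1/\theta\le M.
\end{equation}

\section{Optimal Algorithm}

We first describe the method of \cite{source} and our change to it, and then state the two theorems.

\subsection{Idea}

Pass to the scaled variable $z=(u,v)=(\sqrt{\mu_x}\,x,\sqrt{\mu_y}\,y)$ and define
\[
 f(z)=p(x)+q(y),\qquad r(z)=R(x,y)-\tfrac12\|u\|^2+\tfrac12\|v\|^2,\qquad G=(\nabla_ur,-\nabla_vr).
\]
Then $f$ is convex and $\kappa$-smooth, $r$ is convex-concave, and the solution satisfies
\begin{equation}\label{opt}
 \nabla f(z^*)+z^*+G(z^*)=0.
\end{equation}
The method of \cite{source} is Algorithm~\ref{alg1}. It applies Nesterov's acceleration to $f$ and treats the rest of \eqref{opt} implicitly, through the auxiliary function
\[
 A^k_\eta(x,y)=\langle\nabla p(x_g^k),x\rangle+\frac{\|x-x^k\|^2}{2\eta_x}+R(x,y)-\langle\nabla q(y_g^k),y\rangle-\frac{\|y-y^k\|^2}{2\eta_y}.
\]
Throughout, $z^k,z_g^k,z_f^k,\hat z^k$ are the scaled versions of $(x^k,y^k)$, $(x_g^k,y_g^k)$, $(x_f^k,y_f^k)$, $(\hat x^k,\hat y^k)$.

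\begin{algorithm}[H]
\caption{(Borodich et al.\ \cite{source})}\label{alg1}
\begin{algorithmic}[1]
\State \textbf{Input:} $z^0=z_f^0$; \ \textbf{Parameters:} $\alpha,\eta_x,\eta_y$
\For{$k=0,\dots,K-1$}
\State $z_g^k=\alpha z^k+(1-\alpha)z_f^k$
\State find an approximate saddle point $(\hat x^{k+1},\hat y^{k+1})$ of $A_\eta^k$
\State $x^{k+1}=x^k-\eta_x\big(\nabla p(x_g^k)+\nabla_xR(\hat x^{k+1},\hat y^{k+1})\big)$
\State $y^{k+1}=y^k-\eta_y\big(\nabla q(y_g^k)-\nabla_yR(\hat x^{k+1},\hat y^{k+1})\big)$
\State $z_f^{k+1}=z_g^k+\alpha(\hat z^{k+1}-z^k)$
\EndFor
\State \textbf{Output:} $(x^K,y^K)$
\end{algorithmic}
\end{algorithm}

One would like to replace the implicit step by extragradient steps. The obstacle is that the Lipschitz constant of $G$ can be of order $L_R/\mu_x=M/\theta$, because of the curvature of $r$ in $u$. The function $\theta^{-1}r(\theta u,v)$, however, is $2M$-smooth. So we keep a memory point $w=(w_u,w_v)$ and let $u$ enter $r$ only with weight $\theta$:
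\begin{equation}\label{Gw}
 m(w,z)=\big((1-\theta)w_u+\theta u,\ v\big),\qquad
 G_w(z)=\begin{pmatrix}\nabla_ur(m(w,z))\\[3pt]\frac1\theta\big[(1-\theta)\nabla_vr(w)-\nabla_vr(m(w,z))\big]\end{pmatrix}.
\end{equation}
After a step that uses $G_w(z)$, the memory moves to $m(w,z)$. The term with $\nabla_vr(w)$ does not depend on $z$, so it leaves the Lipschitz constant alone. Its role is to make the errors caused by the memory telescope. Algorithm~\ref{alg2} keeps the updates of $z_g^k$ and $z_f^k$ and runs extragradient with $G_w$ between them.

\begin{algorithm}[H]
\caption{}\label{alg2}
\begin{algorithmic}[1]
\State \textbf{Input:} $z^0=z_f^0=w^0$
\State \textbf{Parameters:} $\tau=\kappa^{-1/2}$, \ $T=\lceil5+8M\tau\rceil$, \ $h=\tau/T$, \ $\omega_t=he^{-h(T-t)}$, \ $\alpha=\sum_{t=1}^T\omega_t$
\For{$k=0,\dots,K-1$}
\State $z_g^k=\alpha z^k+(1-\alpha)z_f^k$, \quad $s_0=z^k$, \quad $w_0=w^k$
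\For{$t=1,\dots,T$}
\State $H_t(s):=\nabla f(z_g^k)+\frac1\alpha(s-z^k)+s+G_{w_{t-1}}(s)$
\State $\hat s_t=s_{t-1}-hH_t(s_{t-1})$, \quad $s_t=s_{t-1}-hH_t(\hat s_t)$, \quad $w_t=m(w_{t-1},\hat s_t)$
\EndFor
\State $\hat z^{k+1}=\frac1\alpha\sum_{t=1}^T\omega_t\hat s_t$, \quad $z^{k+1}=\frac12(s_T+\hat z^{k+1})$, \quad $w^{k+1}=w_T$
\State $z_f^{k+1}=z_g^k+\alpha(\hat z^{k+1}-z^k)$
\EndFor
\State \textbf{Output:} $(x^K,y^K)$, the point $z^K$ in the original variables
\end{algorithmic}
\end{algorithm}

\subsection{Complexity}

For $L_p/\mu_x\ge L_q/\mu_y$, the tuning in \cite{source} is $\alpha=\min\{1,\sqrt{\mu_x/L_p}\}$, $\eta_x=\min\{\frac1{3\mu_x},\frac1{3L_p\alpha}\}$, $\eta_y=\frac{\mu_x}{\mu_y}\eta_x$. In the other case it is symmetric. Both cases amount to
\begin{equation}\label{tuning}
 \alpha=\kappa^{-1/2},\qquad\mu_x\eta_x=\mu_y\eta_y=\alpha/3.
\end{equation}

\begin{theorem}[Theorem 1 of \cite{source}]\label{th1}
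Under Assumptions~\ref{as:pq} and~\ref{as:R}, run Algorithm~\ref{alg1} with the tuning \eqref{tuning}. Suppose that at every iteration
\begin{equation}\label{rule}
 \eta_x\|\nabla_xA_\eta^k\|^2+\eta_y\|\nabla_yA_\eta^k\|^2\le\frac{\|\hat x^{k+1}-x^k\|^2}{6\eta_x}+\frac{\|\hat y^{k+1}-y^k\|^2}{6\eta_y},
\end{equation}
with the gradients taken at $(\hat x^{k+1},\hat y^{k+1})$. Put
\[
 \Psi^k=\frac{\|x^k-x^*\|^2}{\eta_x}+\frac{\|y^k-y^*\|^2}{\eta_y}+\frac2\alpha\mathrm D_p(x_f^k,x^*)+\frac2\alpha\mathrm D_q(y_f^k,y^*).
\]
If $K\ge3\sqrt\kappa\log(\Psi^0/\varepsilon)$, then $\frac1{\eta_x}\|x^K-x^*\|^2+\frac1{\eta_y}\|y^K-y^*\|^2\le\varepsilon$.
\end{theorem}

The proof is in Appendix~\ref{app1}.

\textbf{Overall complexity.} Algorithm~\ref{alg2} is explicit, so its convergence rate is already an oracle count.

\begin{theorem}\label{th2}
Under Assumptions~\ref{as:pq} and~\ref{as:R}, let $\Delta=\|x^0-x^*\|^2+\|y^0-y^*\|^2$. Algorithm~\ref{alg2} returns an $\varepsilon$-solution of \eqref{problem} whenever
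\[
 K\ge4\sqrt\kappa\,\log\frac{2\kappa\mu_y\Delta}{\mu_x\varepsilon}.
\]
It evaluates each of $\nabla p,\nabla q$ exactly $K$ times, and $\nabla R$ at most $2KT+1$ times. Hence an $\varepsilon$-solution costs
\[
 \mathcal O\Big(\max\Big\{1,\sqrt{\tfrac{L_p}{\mu_x}},\sqrt{\tfrac{L_q}{\mu_y}}\Big\}\log\frac1\varepsilon\Big)\quad\text{calls of }\nabla p,\ \nabla q
\]
and
\[
 \mathcal O\Big(\Big(\sqrt{\tfrac{L_p}{\mu_x}}+\sqrt{\tfrac{L_q}{\mu_y}}+\frac{L_R}{\sqrt{\mu_x\mu_y}}\Big)\log\frac1\varepsilon\Big)\quad\text{calls of }\nabla R.
\]
\end{theorem}

The proof is in Appendix~\ref{app2}. Nothing is lost inside the logarithm. To produce an $\varepsilon$-solution, Theorem~\ref{th1} asks for $\log(\eta_x\Psi^0/\varepsilon)$, and $\eta_x\Psi^0$ can also be of order $\kappa\mu_y\Delta/\mu_x$.

\section{Discussion of the Results and Related Works}

\subsection{Lower bounds}\label{sec:lower}

The total number of gradients in Theorem~\ref{th2} matches the lower bound $\Omega((\sqrt\kappa+M)\log\frac1\varepsilon)$ of \cite{zhz}. The number of composite gradients matches the bound $\Omega(\sqrt\kappa\log\frac1\varepsilon)$ for minimization \cite{nesterov}.

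A larger lower bound applies to Algorithm~\ref{alg1} as implemented in \cite{source}. Call an inner solver \emph{memoryless} if, in iteration $k$, the $x$-part of each point where $\nabla R$ is evaluated (including $\hat x^{k+1}$) lies in $x^k$ plus the span of the values of $\nabla_xA_\eta^k$ obtained earlier in that iteration. FOAM started at $(x^k,y^k)$ is memoryless, with or without rescaling.

\begin{proposition}\label{prop}
For each integer $L\ge256$ there is an instance of \eqref{problem} with $\mu_x=1$, $\mu_y=L_p=L_q=L_R=L$ and $\Delta=2$ such that Algorithm~\ref{alg1}, with \eqref{tuning}, \eqref{rule} and any memoryless inner solver, needs at least $L^{3/4}/18$ calls of $\nabla R$ to output a $\frac14$-solution.
\end{proposition}

The proof is in Appendix~\ref{app3}. For these constants $\sqrt\kappa=M=\sqrt L$, so Theorem 3 of \cite{source} asserts $\sqrt L$ calls up to logarithms. The discrepancy comes from the proof of Theorem 2 there. After the substitution $x=cu$ with $c^2=\sqrt{\eta_x/\eta_y}$, the coefficient $c^2/\eta_x$ is taken to be $1/\eta_y$, although it equals $1/\sqrt{\eta_x\eta_y}$. Theorem~\ref{th2} shows that the announced complexity of problem \eqref{problem} is nevertheless correct. Algorithm~\ref{alg2} is not memoryless, since it carries $w^k$ from one iteration to the next.

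\subsection{Strongly convex-strongly concave case}\label{sec:related}

The closest result is \cite[Theorem 2.2]{pod}. It implies the rates of Theorem~\ref{th2} and goes further: it separates $\nabla p$ from $\nabla q$, removes $\sqrt\kappa$ from the coupling count, and allows blockwise smoothness constants. We do not recover these refinements. Its proof combines an asymmetric accelerated proximal step, a procedure that reaches relative accuracy without logarithmic overhead, and a rule for balancing the levels of a recursion. Our proof has no inner accuracy to certify, no recursion and no restarts. For a single oracle, Zhang and Xu \cite{zx} reach the coefficient $M$ with an explicit extragradient method that has momentum in the variable of weaker curvature. Their analysis uses a five-term Lyapunov function and estimates of a predictor-corrector mismatch, and it does not address separation.

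Most of our ingredients are known.
\begin{itemize}
\item Lemma~\ref{lem:acc} is the usual estimate for accelerated methods \cite{nesterov,tseng}; see also \cite[Lemma 2.1]{lo}.
\item Lemma~\ref{lem:eg} is a strongly monotone form of the hybrid extragradient inequality of Solodov and Svaiter \cite{ss}. That framework is known to cover Korpelevich's step \cite{korp,ms}.
\item The function $\Psi^k$ is that of \cite{source}. Our proof of Theorem~\ref{th1} is shorter because we scale and center first. The same scaling is used in \cite{pod}.
\item Extragradient steps with a frozen gradient and a proximal term, followed by averaging, are the mirror-prox sliding of Lan and Ouyang \cite{lo}.
\item For convex functions, Kovalev and Borodich \cite[\S4.2]{kb} explain acceleration by a substitution of the form $u\mapsto(1-\theta)w_u+\theta u$. Extrapolation of the dual partial gradient appears in \cite{ha}.
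\item The function $C$ in the appendix is a value of the partial conjugate on which \cite{foam} is built. The potential in \cite{pod} also uses a partial conjugate.
\end{itemize}
What we have not seen elsewhere is the operator \eqref{Gw} together with Lemma~\ref{lem:mem}. It lets the ordinary extragradient argument handle $\mu_x\ne\mu_y$.

\subsection{Bilinear case}

If $r$ is bilinear, or if $\mu_x=\mu_y$, then \eqref{Gw} gives $G_w=G$. The memory drops out, and Algorithm~\ref{alg2} becomes a constant-step variant of mirror-prox sliding. We do not revisit the secondary results of \cite{source} on convex-concave problems and on bilinear problems with spectral bounds. For the latter, see \cite{kb}.

\appendix
\section{Missing proofs}

\subsection{Notation}

We work in the scaled variables and center them: move the origin to $z^*$, and subtract from $f$ and $r$ their affine approximations at $z^*$. This lowers $\nabla f$ by $\nabla f(z^*)$, the identity term by $z^*$, and both $G$ and $G_w$ by $G(z^*)$. The algorithms use only the sum of these three terms, so by \eqref{opt} their iterates are merely translated. From now on
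\[
 z^*=0,\qquad f(z)=\mathrm D_p(x,x^*)+\mathrm D_q(y,y^*)\ge0=f(0),\qquad r(0)=0,\quad\nabla r(0)=0.
\]
As $r$ is convex-concave, $r(0,v)\le0\le r(u,0)$. Put $C(z)=r(z)-\langle\nabla_vr(z),v\rangle$. Concavity in $v$ gives $C(z)\ge r(u,0)$, and convexity in $u$ gives $C(z)\le r(0,v)+\langle G(z),z\rangle$. Therefore
\begin{equation}\label{C}
 0\le C(z)\le\langle G(z),z\rangle.
\end{equation}

\subsection{Proof of Theorem~\ref{th1}}\label{app1}

\begin{lemma}\label{lem:acc}
Let $0<\alpha\le\kappa^{-1/2}$, $z_g=\alpha z+(1-\alpha)z_f$ and $z_f^+=z_g+\alpha(\hat z-z)$. Then
\[
 2f(z_f^+)-2(1-\alpha)f(z_f)\le2\alpha\langle\nabla f(z_g),\hat z\rangle+\|\hat z-z\|^2.
\]
\end{lemma}
\begin{proof}
Let $\ell\le f$ be the affine approximation of $f$ at $z_g$. Smoothness and $\kappa\alpha^2\le1$ give $f(z_f^+)\le\ell(z_f^+)+\frac12\|\hat z-z\|^2$. Since $z_f^+=(1-\alpha)z_f+\alpha\hat z$,
\[
 \ell(z_f^+)=(1-\alpha)\ell(z_f)+\alpha\ell(0)+\alpha\langle\nabla f(z_g),\hat z\rangle\le(1-\alpha)f(z_f)+\alpha\langle\nabla f(z_g),\hat z\rangle.\qedhere
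\]
\end{proof}

\begin{lemma}\label{lem:eg}
Let $0<h\le\frac13$, $z^+=z-h(\hat z+b)$ and $\|\hat z-z^+\|^2\le\frac16\|\hat z-z\|^2$. Then
\[
 \|z^+\|^2+2h\langle b,\hat z\rangle+\tfrac13\|\hat z-z\|^2\le e^{-h}\|z\|^2.
\]
\end{lemma}
\begin{proof}
By the identity $\|z^+\|^2+2\langle z-z^+,\hat z\rangle=\|z\|^2-\|\hat z-z\|^2+\|\hat z-z^+\|^2$, the left side is at most $\|z\|^2-S$, where $S=2h\|\hat z\|^2+\frac12\|\hat z-z\|^2$. Cauchy--Schwarz gives $\|z\|^2\le(\frac1{2h}+2)S$, so $\|z\|^2-S\le\frac{1+2h}{1+4h}\|z\|^2$. Finally, by convexity of $1/t$,
\[
 \log\frac{1+4h}{1+2h}=\int_{1+2h}^{1+4h}\frac{dt}t\ge\frac{2h}{1+3h}\ge h.\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th1}.} By \eqref{tuning}, the update of Algorithm~\ref{alg1} reads
\[
 z^{k+1}=z^k-\tfrac\alpha3\big(\hat z^{k+1}+\nabla f(z_g^k)+G(\hat z^{k+1})\big).
\]
The two gradients in \eqref{rule} equal $(\hat x^{k+1}-x^{k+1})/\eta_x$ and $-(\hat y^{k+1}-y^{k+1})/\eta_y$. So \eqref{rule} says exactly that $\|\hat z^{k+1}-z^{k+1}\|^2\le\frac16\|\hat z^{k+1}-z^k\|^2$. Apply Lemma~\ref{lem:eg} with $h=\alpha/3$, drop the term with $G$ by \eqref{C}, multiply by $3$ and add Lemma~\ref{lem:acc}:
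\[
 3\|z^{k+1}\|^2+2f(z_f^{k+1})\le3e^{-\alpha/3}\|z^k\|^2+2(1-\alpha)f(z_f^k).
\]
Since $\alpha\Psi^k=3\|z^k\|^2+2f(z_f^k)$ and $1-\alpha\le e^{-\alpha/3}$, we get $\Psi^K\le e^{-\alpha K/3}\Psi^0\le\varepsilon$. The Bregman terms in $\Psi^K$ are nonnegative, and the claim follows.\qed

\subsection{Proof of Theorem~\ref{th2}}\label{app2}

\begin{lemma}\label{lem:mem}
For every $w$ the operator $G_w$ is $2M$-Lipschitz, and for every $z$
\[
 \theta\langle G_w(z),z\rangle\ge C(m(w,z))-(1-\theta)C(w).
\]
\end{lemma}
\begin{proof}
Up to a shift of the argument, an additive constant and the sign of the second block, $G_w$ is the gradient of $\theta^{-1}r(\theta u,v)$. Before centering, this function is
\[
 \tfrac1\theta R\big(u/\sqrt{\mu_y},\,v/\sqrt{\mu_y}\big)-\tfrac\theta2\|u\|^2+\tfrac1{2\theta}\|v\|^2.
\]
Its smoothness constant is at most $\frac{L_R}{\theta\mu_y}+\frac1\theta=M+\frac1\theta\le2M$.

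Now write $m=m(w,z)$. Use the tangent inequality in $u$ at $m$, then convexity in $u$ with $r(0,v)\le0$, then the tangent inequality in $v$ at $w$:
\begin{align*}
 r(m)-\theta\langle\nabla_ur(m),u\rangle&\le r\big((1-\theta)w_u,v\big)\le(1-\theta)\,r(w_u,v)\\
 &\le(1-\theta)\big(C(w)+\langle\nabla_vr(w),v\rangle\big).
\end{align*}
Substituting $r(m)=C(m)+\langle\nabla_vr(m),v\rangle$ gives the inequality.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th2}.} We show that
\[
 \Phi^k=\|z^k\|^2+f(z_f^k)+\tfrac h\theta C(w^k)
\]
contracts. Since $\omega_t\le h$, $\alpha=h\frac{1-e^{-\tau}}{1-e^{-h}}$ and $\tau\le1$, the parameters satisfy, by \eqref{theta},
\begin{equation}\label{par}
 \frac\tau2\le1-e^{-\tau}\le\alpha\le\tau,\qquad h\le\frac1{8M}\le\frac\theta8,\qquad h\Big(\frac1\alpha+1+2M\Big)\le\frac{2+3M\tau}T\le\frac25.
\end{equation}

\emph{Inner loop.} Fix $k$, write $\hat z=\hat z^{k+1}$, and put
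\[
 E_t=\|s_t\|^2+\tfrac{2h}\theta C(w_t),\qquad\varphi(s)=\big\langle\nabla f(z_g^k)+\tfrac1\alpha(s-z^k),\,s\big\rangle.
\]
By Lemma~\ref{lem:mem} and \eqref{par}, $hH_t$ is $\frac25$-Lipschitz. Hence $\|\hat s_t-s_t\|^2\le\frac4{25}\|\hat s_t-s_{t-1}\|^2$. As $\frac4{25}<\frac16$, Lemma~\ref{lem:eg} applies and gives
\[
 \|s_t\|^2+2h\varphi(\hat s_t)+2h\langle G_{w_{t-1}}(\hat s_t),\hat s_t\rangle\le e^{-h}\|s_{t-1}\|^2.
\]
Lemma~\ref{lem:mem}, with $C\ge0$ and $1-\theta\le e^{-h}$, turns this into $E_t+2h\varphi(\hat s_t)\le e^{-h}E_{t-1}$. Multiply by $e^{-h(T-t)}$, sum over $t$, and use the convexity of $\varphi$:
\begin{equation}\label{inner}
 E_T+2\alpha\varphi(\hat z)\le e^{-\tau}E_0.
\end{equation}

\emph{Outer loop.} By Lemma~\ref{lem:acc} and $1-\alpha\le e^{-\tau}$,
\begin{align*}
 2\alpha\varphi(\hat z)&=2\alpha\langle\nabla f(z_g^k),\hat z\rangle+\|\hat z-z^k\|^2+\|\hat z\|^2-\|z^k\|^2\\
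 &\ge2f(z_f^{k+1})-2e^{-\tau}f(z_f^k)+\|\hat z\|^2-\|z^k\|^2.
\end{align*}
Insert this in \eqref{inner} and use $2\|z^{k+1}\|^2\le\|s_T\|^2+\|\hat z\|^2$:
\[
 2\Phi^{k+1}\le(1+e^{-\tau})\|z^k\|^2+2e^{-\tau}\big(f(z_f^k)+\tfrac h\theta C(w^k)\big)\le(1+e^{-\tau})\Phi^k.
\]
Thus $\Phi^{k+1}\le(1-\tau/4)\Phi^k$ by \eqref{par}.

\emph{Counting.} The product $\langle z^0+G(z^0),z^0\rangle$ pairs the increment of $(\nabla_xR,-\nabla_yR)$ between $(x^*,y^*)$ and $(x^0,y^0)$ with $(x^0-x^*,y^0-y^*)$. So \eqref{C} gives $C(z^0)\le L_R\Delta$. Also $\frac h\theta\le\frac1{8M\theta}=\frac{\mu_y}{8L_R}$ and $\|z^0\|^2\le\mu_y\Delta$. Hence $\Phi^0\le(1+\frac\kappa2+\frac18)\mu_y\Delta\le2\kappa\mu_y\Delta$, and
\[
 \|x^K-x^*\|^2+\|y^K-y^*\|^2\le\frac{\Phi^K}{\mu_x}\le e^{-\tau K/4}\,\frac{2\kappa\mu_y\Delta}{\mu_x}\le\varepsilon.
\]
An outer iteration evaluates $\nabla f$ once. An inner step evaluates $\nabla r$ at $m(w_{t-1},s_{t-1})$ and at $w_t$, and the latter value is stored for the next step. One more call is needed at $w^0$. Finally, $T\sqrt\kappa\le6\sqrt\kappa+8M$ and $M\ge1$, which gives the stated counts.\qed

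\subsection{Proof of Proposition~\ref{prop}}\label{app3}

Here $\eta:=\eta_x=L\eta_y=1/(3\sqrt L)$. Put $\delta=(1+1/\eta)/L\le4/\sqrt L\le\frac14$. Let $\xi$ be a standard Cauchy variable and let
\[
 \lambda=\frac{1+L\delta\xi^2}{1+\delta\xi^2}\in[1,L].
\]
Let $Q$ be the diagonal matrix of the $L+1$ Gauss quadrature nodes for the law of $\lambda$, and let $x^0$ list the square roots of the weights. Then $I\preceq Q\preceq LI$, and $\|P(Q)x^0\|^2=\mathbb E\,P(\lambda)^2$ for real polynomials $P$ of degree at most $L$. Take $p=q=0$, $R=\frac12\langle Qx,x\rangle-\frac L2y^2$ with $y\in\mathbb R$, and $y^0=1$. The solution is the origin. Suppose that $(x^K,y^K)$ is a $\frac14$-solution.

\emph{Many iterations are needed.} Lemma~\ref{lem:eg} and \eqref{C} give $\|z^{k+1}\|^2+\frac13\|\hat z^{k+1}-z^k\|^2\le\|z^k\|^2$. So $\|\hat z^{k+1}\|\le(1+\sqrt3)\sqrt{1+L}\le3\sqrt L$, and $|\hat y^{k+1}|\le3$. Then $|y^{k+1}-y^k|=\eta|\hat y^{k+1}|\le1/\sqrt L$, which forces $K\ge\sqrt L/2$.

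\emph{The iterations are expensive on average.} Let iteration $k$ make $N_k$ calls, and put $N=\sum_kN_k$. We may assume $N\le L$. By induction, the $j$-th query of a memoryless solver has $x$-part $\pi(Q)x^k$ with $\pi(0)=1$ and $\deg\pi<j$. Hence $x^{k+1}=P_k(Q)x^k$ with $\deg P_k\le N_k$, $P_k(0)=1$ and $P_k'(0)=-\eta$. In other words, $P_k(\lambda)=\prod_j(1-\sigma_j\lambda)$ with complex $\sigma_j$ whose sum is $\eta$.

For complex $c$, the Poisson formula for the half-plane gives
\[
 2\,\mathbb E\log|\xi-c|=\log\big((\operatorname{Re}c)^2+(1+|\operatorname{Im}c|)^2\big)\ge\log(1+|c|^2).
\]
Factoring the quadratics, we get $\mathbb E\log|a+b\xi^2|\ge\log(|a|+|b|)$ for complex $a,b$, and $\mathbb E\log(1+\delta\xi^2)=2\log(1+\sqrt\delta)$. Moreover,
\[
 |1-\sigma|+\delta|1-L\sigma|\ge1-\delta+|\sigma|/\eta\ge(1-\delta)(1+|\sigma|/\eta).
\]
Since $\log\frac{1+\sqrt\delta}{1-\sqrt\delta}\le3\sqrt\delta$ for $\delta\le\frac14$, it follows that
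\[
 \mathbb E\log|1-\sigma\lambda|\ge\log\frac{|1-\sigma|+\delta|1-L\sigma|}{(1+\sqrt\delta)^2}\ge\log\Big(1+\frac{|\sigma|}\eta\Big)-3\sqrt\delta.
\]
As $\prod_j(1+|\sigma_j|/\eta)\ge2$, we obtain $\mathbb E\log|P_k(\lambda)|\ge\log2-3\sqrt\delta\,N_k$. By Jensen's inequality,
\[
 0\ge\log\|x^K\|\ge\sum_{k<K}\mathbb E\log|P_k(\lambda)|\ge K\log2-3\sqrt\delta\,N.
\]
Therefore $N\ge\frac{\log2}{12}L^{3/4}\ge L^{3/4}/18$.\qed

\end{document}
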